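# Certifying Gaussian Markov Networks using Lexicographic Min-Cuts: a Tight $2^{\Theta(kn)}$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how accurate independence tests must be when a Markov network is validated by testing each non-adjacent pair once, given a minimum separator. This is the stopping rule of Gonzales and Jouve's edge-adding search when it uses exact min-cuts. We consider Gaussians on $n$ variables with precision eigenvalues in $[1/2,2]$, separators of size at most $k$, and lexicographic tie-breaking. For $k$ between an absolute constant and $n$, the worst-case ratio between the norm of the missed precision entries and the largest tested partial correlation is $2^{\Theta(kn)}$. It is thus exponential for tests of bounded order, and $2^{\Theta(n^2)}$ in general. We also construct a DAG-isomorph Gaussian on which the greedy search with minimum separators, whatever its tie-breaking, misses an edge of strength $\Omega(n^{-2})$ unless its threshold on partial correlations is exponentially small.

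## 1 Introduction

Learning a graphical model from conditional independence (CI) tests requires deciding what to condition on. Large conditioning sets make tests unreliable, so most algorithms keep them small. For Markov nets (MNs), the natural choice for two non-adjacent nodes is a smallest set separating them in the graph at hand.

Gonzales and Jouve (2006) build a Bayes net learner on this idea. Their algorithm LEARNMN adds edges until every non-adjacent pair is independent given one separator of the current graph. Their Lemma 1 states that, under DAG-isomorphism and with sound tests, no true edge is then missing. They regard min-cuts as the best separators for test quality, and approximate them with junction trees to save time.

Actual tests only show that dependences are small. One would therefore like a robust version of the lemma: if all tested dependences are small, so is whatever the graph misses. We determine how good such a statement can be for Gaussians whose precision eigenvalues lie in $[1/2,2]$.

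Suppose that the separators are lexicographically first min-cuts, of size at most $k$, and that all tested partial correlations are at most $\tau$ in absolute value. Then the missed precision entries have norm at most $2^{O((k+1)n)}\tau$ (Proposition 1). Our main result is a matching lower bound (Proposition 2): for $k$ between an absolute constant and $n$, this norm can be $1/4$ while $\tau=2^{-\Omega(kn)}$.

This concerns the stopping rule on a given graph. A second example concerns the whole search and holds for every choice of minimum separators (Proposition 3). There, the search misses an edge of strength $\Omega(n^{-2})$ at every threshold above $2^{-\Omega(n)}$, although conditioning on all other variables would reveal it. Minimum separators can thus be exponentially worse than large ones.

Section 2 fixes the setting and Section 3 proves the upper bound. Sections 4 and 5 contain the two constructions. Section 6 relates them to earlier work.

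## 2 Background

Let $\mathcal V$ be a set of $n$ jointly Gaussian variables with positive definite precision matrix $K$. An undirected graph $\mathcal G$ on $\mathcal V$ is an *I-map* if $K_{ab}=0$ for all distinct non-adjacent $a,b$. We measure its failure to be one by
$$\mathrm{err}(\mathcal G)=\Big(\sum K_{ab}^2\Big)^{1/2},$$
where the sum is over ordered pairs of distinct non-adjacent nodes. The distribution is *DAG-isomorph* if some DAG encodes exactly its CIs. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Given $S\subseteq\mathcal V$, the nodes of $\bar S=\mathcal V\setminus S$ are called *free*. Their conditional covariance is $\Sigma^S=(K_{\bar S\bar S})^{-1}$, and their partial correlations are $\rho_{ab|S}=\Sigma^S_{ab}/(\Sigma^S_{aa}\Sigma^S_{bb})^{1/2}$.

A symmetric matrix is *$\lambda$-bounded* if its eigenvalues lie in $[1/\lambda,\lambda]$. Principal submatrices and inverses inherit this property. So, for $\lambda$-bounded $K$, the numbers $|\rho_{ab|S}|$ and $|\Sigma^S_{ab}|$ are within a factor $\lambda$ of each other.

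Suppose that $\bar S$ is partitioned into $P\ni x$ and $Q$, and that $K_{PQ}$ vanishes outside row $x$. From $K_{QP}\Sigma^S_{PP}+K_{QQ}\Sigma^S_{QP}=0$ we get
$$\Sigma^S_{ab}=-\Sigma^S_{ax}\,\big(K_{QQ}^{-1}K_{Qx}\big)_b\qquad(a\in P,\ b\in Q).\tag{1}$$

A set *separates* $a$ and $b$ if it contains neither and meets every path between them. Once a separator $S_{ab}$ is chosen for each non-adjacent pair, we say that $\mathcal G$ *passes at level $\tau$* if $|\rho_{ab|S_{ab}}|\le\tau$ for all these pairs. With partial correlations in place of $\chi^2$ statistics, the first phase of LEARNMN reads:

```
Algorithm LEARNMN, phase 1
Input : partial correlations, threshold τ
Output : graph G
  1. G ← empty graph
  2. choose a separator S_ab for each non-adjacent pair of G
  3. if G passes at level τ then return G
  4. add the non-adjacent pair maximizing |ρ(a,b | S_ab)|; go to line 2
```

The second phase only deletes edges, so it cannot recover a missed one.

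The separators are *ranked* if there is a total order on the subsets of $\mathcal V$ such that each $S_{ab}$ is the first set separating $a$ and $b$. For the *lexicographic* ranking, number the nodes from $0$ to $n-1$, give node $i$ the weight $2^n+2^i$, and order sets by total weight. Each $S_{ab}$ then has minimum cardinality and is obtained by one max-flow computation.

## 3 Markov network certification

We begin with an example showing that ties matter. Let $\mathcal G$ consist of the cliques $\{x,a_1,\dots,a_5\}$ and $\{b,y_1,\dots,y_5\}$ and the matching edges $xb$ and $a_jy_j$, with indices modulo 5. Let $K$ have unit diagonal, $K_{y_jy_{j+1}}=1/2$, $K_{xy_j}=1/4$, and zeros elsewhere. It is positive definite: the $y$-block has eigenvalues $1+\cos(2\pi j/5)$, and the Schur complement at $x$ is $27/32$.

Test $x$ and $y_j$ given $\{b,a_{j-1},a_j,a_{j+1},y_{j+2},y_{j+3}\}$. This separator is minimum, since the matching gives six disjoint paths. On $(y_{j-1},y_j,y_{j+1})$, the vector $K_{QQ}^{-1}K_{Qx}$ of (1) is $(1/4,0,1/4)$, so the test returns zero. Every other non-adjacent pair contains a variable independent of all the others. Hence $\mathcal G$ passes at level 0 without being an I-map.

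Two lemmas will show that ranked separators exclude this.

**Lemma 1.** *Let $K$ be $\lambda$-bounded and $S\subseteq\mathcal V$. Obtain $E$ from $K_{\bar S\bar S}$, and $C$ from $\Sigma^S$, by keeping the entries at pairs separated by $S$ in $\mathcal G$ and setting the others to zero. Then*
$$-\mathrm{tr}(EC)\ge\|E\|_F^2/\lambda^2\qquad\text{and}\qquad\|C\|_F\le\lambda^2\|E\|_F.$$

*Proof.* The matrix $B=K_{\bar S\bar S}-E$ is block diagonal, with one block per component of $\mathcal G-S$, and is $\lambda$-bounded. We have $\Sigma^S-B^{-1}=-\Sigma^SEB^{-1}$. The off-block part of this matrix is $C$, which gives the second inequality. Moreover,
$$-\mathrm{tr}(EC)=\mathrm{tr}(E\Sigma^SEB^{-1})=\|(\Sigma^S)^{1/2}EB^{-1/2}\|_F^2\ge\|E\|_F^2/\lambda^2.\qquad\square$$

**Lemma 2.** *If the separators are ranked and have size at most $k$, fewer than $2(k+1)n$ of them are distinct.*

*Proof.* List them as $S_1,\dots,S_s$ in ranking order, and pick a pair $e_j$ whose separator is $S_j$. Then $S_j$ separates $e_j$, but no $e_l$ with $l>j$.

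Mader's theorem states that a graph of average degree at least $4d$, for an integer $d\ge1$, has a $(d+1)$-connected subgraph (Diestel, 2017, Theorem 1.4.3). So if $s\ge2(k+1)n$, the graph with edges $e_1,\dots,e_s$ has a $(k+2)$-connected subgraph $\Gamma$. Let $e_j$ be the first edge of $\Gamma$. In $\Gamma-S_j$, it is the only edge joining different components of $\mathcal G-S_j$, hence a bridge. But $\Gamma-S_j$ is 2-connected, a contradiction. □

**Proposition 1.** *Let $K$ be $\lambda$-bounded, and let the separators of $\mathcal G$ be ranked and of size at most $k$.*

*i) If $\mathcal G$ passes at level $\tau$, then $\mathrm{err}(\mathcal G)\le n(1+\lambda^4)^{2(k+1)n}\,\tau$.*

*ii) If $\mathcal G$ is not an I-map, some non-adjacent pair has $|\rho_{ab|S_{ab}}|\ge|K_{ab}|/\lambda^3>0$.*

*Proof.* i) Let $u_j$ be the Frobenius norm of $K$ restricted to the pairs whose separator is among $S_1,\dots,S_j$. Thus $u_0=0$ and $u_s=\mathrm{err}(\mathcal G)$.

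Apply Lemma 1 to $S_j$. A pair separated by $S_j$ either is tested given $S_j$, so that $|C_{ab}|\le\lambda\tau$, or has an earlier separator. Applying Cauchy–Schwarz to each kind of pair gives
$$\|E\|_F^2/\lambda^2\le\lambda n\tau\|E\|_F+u_{j-1}\lambda^2\|E\|_F.$$
Hence $u_j\le u_{j-1}+\|E\|_F\le(1+\lambda^4)u_{j-1}+\lambda^3n\tau$. It follows that $u_s\le n\tau(1+\lambda^4)^s$, and Lemma 2 concludes.

ii) Apply Lemma 1 to the first set $S$ that separates some pair with $K_{ab}\ne0$. Every pair in the support of $E$ has $S_{ab}=S$. By the first inequality, one of them has $|C_{ab}|\ge|E_{ab}|/\lambda^2$. □

By ii), a strong edge can only go unnoticed if a weak one is missing too. In the next sections, weak edges hide stronger ones, which hide still stronger ones.

## 4 From the cascade to the Markov net

Both constructions use the same device, which we call a *cascade*. Fix $m=2^{20}$ and let $H$ be the Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$, its norm is $\sqrt m$, its first row is all ones, and its other rows sum to zero. For each row $i$, fix a set $J_i$ of $m/2$ columns $j$ with $H_{ij}=1$.

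The cascade $Y$ has $T\ge2$ layers $Y_t=\{y_{t,1},\dots,y_{t,m}\}$, hence $p=mT$ nodes. Let $L$ be the matrix on $Y$ with unit diagonal, entries $L(y_{t,i},y_{t-1,j})=-4H_{ij}/m$, and zeros elsewhere. Let $r$ be the vector equal to $2^{t-1}$ on $Y_t$. Set
$$\Omega=LL^{\top},\qquad w=Lr.$$
Since $\|L-I\|=1/256$, we have $\|\Omega-I\|<1/100$. The matrix $\Omega$ only links equal or consecutive layers. Also, $w=1$ on $Y_1$ and $|w|=2^{t-1}$ on $Y_t$.

Put ${\downarrow}y=\{y\}$ for $y\in Y_1$ and, for $t\ge2$,
$${\downarrow}y_{t,i}=\{y_{t,i}\}\cup\{y_{t-1,j}:j\notin J_i\}\cup Y_1\cup\dots\cup Y_{t-2}.$$
This is transitive: $v\in{\downarrow}y$ implies ${\downarrow}v\subseteq{\downarrow}y$.

**Lemma 3.** *i) If $y\notin Y_1$ and $U={\downarrow}y$, then $(\Omega_{UU}^{-1}w_U)_y=0$. ii) If $y\in Y_T$, then $(\Omega^{-1}w)_y=2^{T-1}$.*

*Proof.* i) Let $y=y_{t,i}$ and $U'=U\setminus\{y\}$. Let $r'$ equal $r$ on $U'$ and zero elsewhere. The rows of $L$ indexed by $U'$ are supported on $U'$, and $L_{U'U'}$ is unit triangular. So some $\beta$ supported on $U'$ satisfies $L^\top\beta=r'$.

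The vector $w-\Omega\beta=L(r-r')$ vanishes on $U'$. At $y$ it equals $2^{t-1}-(4/m)|J_i|2^{t-2}=0$. Hence $\Omega_{UU}\beta_U=w_U$, with $\beta_y=0$.

ii) The vector $\beta=\Omega^{-1}w$ solves $L^\top\beta=r$, and row $y$ of $L^\top$ is that of the identity. □

One pass through a cascade amplifies by $2^{T-1}$. We shall chain $\Omega(n)$ passes with $T=\Theta(k)$. As there is only room for $O(n/k)$ cascades, each must be reused $\Theta(k)$ times.

**The distribution.** Fix $q\ge1$, and let $N=4pq$ and $\alpha=1/(100p)$. Take *pivots* $x_0,\dots,x_{N-1}$, where $x_j$ has *height* $\lfloor j/(4p)\rfloor$. A *group* consists of the $p$ pivots with a given height and a given index modulo 4.

Each group $g$ has its own cascade $Y^g$, whose nodes have the height of $g$. It also has inputs and outputs
$$\mathrm{In}^g=\{x_{j-1}:x_j\in g\},\qquad\mathrm{Out}^g=\{x_{j+1}:x_j\in g\},$$
where indices out of range are dropped. The sets $g$, $\mathrm{In}^g$ and $\mathrm{Out}^g$ are disjoint. Pivots and cascade nodes are called *terminals*. All other nodes will be standard Gaussians independent of everything else.

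Let $e$ be the indicator vector of the first layer. We set $K=K_0+M$, with both terms symmetric. The matrix $K_0$ is the identity except that, for each $g$:

- its block on $Y^g$ is $\Omega+|\mathrm{In}^g|\alpha^2ee^\top$;
- its entries between $Y^g_1$ and $\mathrm{In}^g$ are $-\alpha$;
- its entries between $y^g_{T,1}$ and $\mathrm{Out}^g$ are $\alpha$.

The terms involving $\alpha$ have absolute row sums at most $1/50$, so $\|K_0-I\|\le3/100$.

The matrix $M$ is filled in for $j=0,1,\dots$ in turn. Let $g$ be the group of $x_j$. Put $s_0=0$ and $h_0=\sigma>0$, and for $j\ge1$,
$$s_j=\sum_{x_i\in\mathrm{In}^g}M(x_i,x_j),\qquad h_j=\alpha^22^{T-1}s_j.$$
Then set
$$M(Y^g,x_j)=\alpha s_j(w-e),\qquad M(x_j,x_l)=h_j\quad\text{for }x_l\in\mathrm{Out}^g,\ l>j.$$
All other entries are zero. Since $\mathrm{In}^g\cap\mathrm{Out}^g=\emptyset$, only indices $i<j$ contribute to $s_j$, so the recursion is well defined. All contributions are non-negative, whence $s_j\ge h_{j-1}$.

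As $M$ is proportional to $\sigma$, we can choose $\sigma$ so that $\|M\|_F=1/4$. Then $K$ is 2-bounded. Since $h_{N-2}$ is an entry of $M$,
$$\sigma\le(\alpha^22^{T-1})^{-(N-2)}.\tag{2}$$
Note that $K$ only links terminals whose heights differ by at most 1. It never links two pivots whose indices have the same parity.

**The graph.** Let $W^g$ be the set of terminals outside $g$ whose height is within 2 of that of $g$. Then $|W^g|\le40p$. For any node $v$, define
$$U^g(v)=\begin{cases}{\downarrow}v\cup\mathrm{In}^g&\text{if }v\in Y^g\setminus Y^g_1,\\ \{v\}\cup Y^g\cup\mathrm{In}^g&\text{if }v\in\mathrm{Out}^g,\\ \{v\}&\text{for the other }v\in W^g,\\ \emptyset&\text{if }v\notin W^g.\end{cases}$$
This is again transitive. The graph $\mathcal G$ consists of the following parts.

- The *hub* is a clique. It contains all cascade nodes, an *exit* $z_j$ for each pivot $x_j$, a *pool* $Z^g$ of $40p$ nodes for each group, and at least $900p$ *spare* nodes.
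- Each group is a clique. A pivot $x_j\in g$ is adjacent to $z_j$, to $Z^g$, to the cascade nodes linked to it by $K_0$, and to a number of spare nodes fixed below.
- For each $g$ and each $u\in W^g$ there is a *switch* $d^g_u$. It is adjacent to $g$, to $Z^g$, and to every $v$ with $u\in U^g(v)$.

The non-zero off-diagonal entries of $K_0$ lie on edges and those of $M$ on non-edges. Hence $\mathrm{err}(\mathcal G)=1/4$.

A pivot $x=x_j\in g$ has the following paths to the hub, disjoint except at $x$:

- (a) $x,x_l,z_l$, for each other $x_l\in g$;
- (b) $x,d^g_u,u$, followed by the exit of $u$ if $u$ is a pivot, for each $u\in W^g$;
- (c) $x,d,z$, for each switch $d$ of another group $g'$ that is adjacent to $x$, with the nodes $z\in Z^{g'}$ chosen distinct;
- (d) $x,z$, where $z$ is $z_j$, a node of $Z^g$, or an adjacent spare node.

At most 19 other groups contribute to (c). So, without spare nodes, there are at most $p+40p+760p+40p$ paths. We give each pivot enough spare neighbors to have exactly $\kappa=900p$ paths.

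Finally, number the terminals first, then the switches, then the pools and spare nodes, and last the exits $z_0,\dots,z_{N-1}$ in this order.

Let $v\neq x$ be non-adjacent to the pivot $x\in g$, and let $U=U^g(v)$. Form $S(x,v)$ by taking one node on each path of $x$. On a path of type (b) with $u\notin U$, take $u$. On every other path, take the node following $x$. Thus $S(x,v)$ contains $g\setminus\{x\}$ and $W^g\setminus U$, and avoids $U\cup\{x,v\}$.

**Lemma 4.** *Every non-adjacent pair of $\mathcal G$ has a separator of size at most $\kappa$. If $v$ is non-adjacent to a pivot $x$, and is a cascade node or a later pivot, their lexicographic separator is $S(x,v)$.*

*Proof.* In $\mathcal G-S(x,v)$, the only neighbors left to $x$ are the switches $d^g_u$ with $u\notin U$. Indeed, the cascade nodes adjacent to $x$ belong to other cascades and differ from $v$, so they lie in $W^g\setminus U$. By transitivity, these switches have no neighbor in $U$, so their only remaining neighbor is $x$. Hence $S(x,v)$ separates $x$ and $v$.

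A non-adjacent pair without a pivot contains a switch, whose neighborhood has size at most $81p$. This proves the first claim.

Let $S$ be the lexicographic separator of $x$ and $v$, so that $|S|\le\kappa$. The hub has more than $\kappa$ nodes, and what remains of it lies in one component of $\mathcal G-S$. One of $x,v$ is outside this component. That node is a pivot, and $S$ consists of exactly one node from each of its $\kappa$ paths. In particular, $S$ contains its exit.

This pivot cannot be $v$. The exit of a later pivot has a larger number than all nodes of $S(x,v)$, which would make $S$ heavier than $S(x,v)$. So $S$ has one node on each path of $x$.

For $u\in U$, the switch $d^g_u$ is a common neighbor of $x$ and $v$, hence is in $S$. On each remaining path, $S(x,v)$ takes the lowest-numbered node other than $x$. Therefore $S=S(x,v)$. □

**Proposition 2.** *There are constants $c,k_0>0$ such that, whenever $k_0\le k\le n$, there are a 2-bounded $K$ and a graph $\mathcal G$ on $n$ numbered nodes with the following properties. The lexicographic separators have size at most $k$; with these separators $\mathcal G$ passes at level $2^{-ckn}$; and $\mathrm{err}(\mathcal G)=1/4$.*

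*Proof.* Use the construction with $T=\lfloor k/(1300m)\rfloor$ and $q=\lfloor n/(1300p)\rfloor\ge1$. At most $332pq$ nodes are not spare, which leaves at least $900p$ spare nodes. Moreover $\kappa\le k$. It remains to evaluate the tests.

Tests of pairs containing a non-terminal return zero. By Lemma 4, any other test concerns a pivot $x=x_j\in g$ and a cascade node or later pivot $v$, given $S=S(x,v)$. Let $U=U^g(v)$. All nodes linked to $x$ by $K$ lie in $W^g$, so the free ones lie in $U$.

If $U\subseteq\{v\}$, then $v$ is neither in $\mathrm{Out}^g$ nor in $Y^g\setminus Y_1^g$. So $K_{xv}=0$, no free node is linked to $x$, and the test returns zero.

Otherwise, the heights in $U$ are within 1 of that of $g$, so all nodes linked to $U$ lie in $W^g\cup g$. Hence $U\cup\{x\}$ is linked to no other free node. By (1),
$$\Sigma^S_{xv}=-\Sigma^S_{xx}\beta_v,\qquad\text{where }K_{UU}\beta=K_{Ux}.$$
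Eliminate from this system the unknowns in $\mathrm{In}^g$, whose block is the identity. On $U\cap Y^g$, the matrix becomes the restriction of $\Omega$, and the right-hand side becomes the restriction of
$$\alpha s_j(w-e)+\alpha s_je=\alpha s_jw.$$

If $v\in Y^g$, Lemma 3 i) gives $\beta_v=0$.

If $v\in\mathrm{Out}^g$, the equation of $v$ was not affected, as $v$ is not linked to $\mathrm{In}^g$. Now eliminate $Y^g$ as well. By Lemma 3 ii), $\beta_v$ is a multiple of $h_j-\alpha^22^{T-1}s_j$, which is zero for $j\ge1$. For $j=0$, the only non-zero entry of $K_{Ux}$ is $\sigma$, so $|\beta_v|\le2\sigma$ and $|\rho_{xv|S}|\le8\sigma$.

Thus $\mathcal G$ passes at level $8\sigma$. For $k_0$ large enough, $\alpha^22^{T-1}\ge2^{T/2}$. Since $T=\Omega(k)$ and $N=\Omega(n)$, inequality (2) gives $8\sigma\le2^{-ckn}$. □

Together with Proposition 1 for $\lambda=2$, this establishes the ratio $2^{\Theta(kn)}$.

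## 5 From the Markov net to the search

Proposition 2 uses the way ties are broken, and it does not say that the search reaches $\mathcal G$. The next example has neither limitation, at the price of an exponent linear in $n$. It surrounds one cascade with true edges that the search is forced to add first.

Let $\mathcal V=A\cup Y\cup Z$. The set $A$ contains a node $x$ and two nodes $d_u,d'_u$ for each $u\in Y$. The set $Z$ is a disjoint union of sets $Z_1,\dots,Z_m$, each of size at least $3p+1$. Given a large $n$, take $T$ as large as these sizes allow, so that $T=\Theta(n)$.

Call $i$ the *class* of $y_{t,i}$, and call a pair *crossing* if exactly one of its nodes is in $A$. Put $\delta=10^{-m}/(200n^2)$ and $\theta=10^{-m}\delta$. The *scaffold* has two kinds of weighted edges.

- Its *inner* edges, of weight $\delta$, are the pairs within $A$, the pairs within $Z$, and the pairs joining $Z_i$ to a node of class $i$.
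- Its crossing edges join $d_u$ and $d'_u$ to each $y$ with $u\in{\downarrow}y$. Their weight is $10^{-i}\delta$, where $i$ is the class of $y$.

Let $\omega_{ab}$ be the weight of $ab$, taken to be zero off the scaffold. The matrix $K$ has unit diagonal and off-diagonal entries $\omega_{ab}$, except that
$$K_{YY}=\Omega+K_{YZ}K_{ZZ}^{-1}K_{ZY},\qquad K_{Yx}=\sigma w,\quad\text{where }\sigma=2^{1-T}\theta/m.$$
Write $K=K_0+\Delta$, where $K_0$ is now $\Omega$ on $Y$ and the identity elsewhere. All entries of $\Delta$ are at most $\delta$ in absolute value. So $\|\Delta\|\le n\delta$ and $\|K-I\|<1/50$. In particular, $|\rho_{ab|S}|$ is within 2% of $|\Sigma^S_{ab}|$.

**Lemma 5.** *Let $S\subseteq\mathcal V$ and let $a,b$ be distinct free nodes with $a\notin Y$. Let $\mu$ be the largest weight $\omega_{ay}$ with $y\in Y\setminus S$, or zero if there is none. Then*
$$|\Sigma^S_{ab}+\omega_{ab}|\le\mu/27+\theta/50.$$

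*Proof.* Restrict $K_0$ and $\Delta$ to $\bar S$, and let $R=K_0^{-1}$. Then
$$\Sigma^S=R-R\Delta R+R\Delta\Sigma^S\Delta R.$$
The last term has norm at most $2n^2\delta^2=\theta/100$, and $R_{ab}=0$. If $b\notin Y$, then $(R\Delta R)_{ab}=\omega_{ab}$ and we are done.

If $b\in Y$, then $(R\Delta R)_{ab}=\sum_{y\in Y\setminus S}\Delta_{ay}R_{yb}$. For $a=x$, its absolute value is at most $\|R\|\,\sigma\|w\|\le2\theta/\sqrt m<\theta/100$.

For $a\ne x$, we have $\Delta_{ay}=\omega_{ay}$. Expand $R=\sum_{l\ge0}(I-K_0)^l$. If $y$ and $b$ are $d$ layers apart, the terms with $l<d$ vanish at $(y,b)$, so
$$|(R-I)_{yb}|\le100^{-\max(1,d)}/0.99.$$
A class has one node per layer, so these bounds sum to less than $1/30$ over each class. The non-zero weights from $a$ to $Y\setminus S$ take one value per class, and these values sum to at most $10\mu/9$. Hence $|(R\Delta R)_{ab}-\omega_{ab}|\le\mu/27$. □

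**Proposition 3.** *There is $c>0$ such that, for all large $n$, some DAG-isomorph Gaussian on $n$ variables with $\|K-I\|<1/50$ has the following property. For every threshold $\tau\ge2^{-cn}$ and every choice of minimum separators, the search of Section 2 misses an edge $xy$ with $|K_{xy}|\ge c/n^2$.*

*Proof.* Let $\tau\ge2\sigma$. We show by induction along the run that no crossing pair outside the scaffold is ever added. There are three cases for the current graph.

*Some inner edge is missing.* By Lemma 5, this pair has $|\Sigma^S_{ab}|\ge0.9\delta$, whereas every crossing pair has $|\Sigma^S_{ab}|\le0.2\delta$, whatever the separators. So no crossing pair is selected.

In the other two cases all inner edges are present. Let $a\in A$ and $b\in Y\cup Z$ be non-adjacent, and let $S$ be a minimum separator for them. The set $Y\setminus\{b\}$, together with the neighbors of $b$ in $A$, is a separator, so $|S|\le3p$. Thus $S$ leaves a node in each $Z_i$, and $(Y\cup Z)\setminus S$ is connected. So is $A\setminus S$. Consequently, $S$ contains an endpoint of every current crossing edge.

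*Some crossing edge of the scaffold is missing.* Let $\mu^*\ge\theta$ be the largest weight of such an edge. All current neighbors of $a$ in $Y$ belong to $S$, so Lemma 5 applies with $\mu\le\mu^*$. A missing edge of weight $\mu^*$ has $|\Sigma^S_{ab}|\ge0.9\mu^*$. A crossing pair outside the scaffold has $|\Sigma^S_{ab}|\le0.1\mu^*$, and is not selected.

*The whole scaffold is present.* Let $U=Y\setminus S$ and ${\downarrow}U=\bigcup_{y\in U}{\downarrow}y$. The set $S$ contains $d_u$ and $d'_u$ for all $u\in{\downarrow}U$, so
$$|S|\ge p-|U|+2|{\downarrow}U|\ge p+|{\downarrow}U|.$$
If $b\in Z$, the unique minimum separator is therefore $Y$, and the test returns zero.

If $b\in Y$, then $b\in U$. The unique minimum separator has $U={\downarrow}b$ and consists of $Y\setminus U$ and the nodes $d_u,d'_u$ with $u\in U$. These nodes are neighbors of $b$, so they differ from $a$. Apply (1) with $P=A\setminus S$ and $Q=U\cup Z$. Eliminating $Z$ turns $K_{UU}$ into $\Omega_{UU}$, whence
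$$\Sigma^S_{ab}=-\sigma\,\Sigma^S_{ax}\,(\Omega_{UU}^{-1}w_U)_b.$$
The last factor is 1 if $b\in Y_1$, and 0 otherwise by Lemma 3. So $|\rho_{ab|S}|<2\sigma\le\tau$, and the pair is not added.

It follows that $x$ is never joined to $Y$. Yet $|K_{xy}|=\theta/m=\Omega(n^{-2})$ for $y\in Y_T$, while $2\sigma\le2^{-T}=2^{-\Omega(n)}$.

The argument rests on finitely many strict inequalities, so it survives small perturbations of $K$. Each $\Sigma^S_{ab}$ is a non-zero rational function of $K$. We can therefore perturb $K$ so that no CI holds. A complete DAG then encodes the CIs exactly. □

The DAG-isomorphism obtained in the last step is of a trivial kind. This reflects the fact that the hypothesis only excludes exact cancellations and puts no lower bound on dependences.

## 6 Related works and open questions

Castelo and Roverato (2006), Malouche (2009) and Korhonen et al. (2024) relate the order of the tests needed to identify an MN to the sizes of its separators. They assume faithfulness to an undirected graph, and their identification results concern exact CIs. Soh and Tatikonda (2019) dispense with faithfulness for Gaussians by testing further pairs given the same set. Our bounds measure what is lost when each pair is tested only once.

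Several ingredients have precedents. The exact consequence of Lemma 1, that complementary zeros in a matrix and its inverse force a block structure, is contained in Theorem 3.23 of Boege et al. (2023). Assigning each pair to its first separator is analogous to the hierarchical marginal parameterizations of Bergsma and Rudas (2002). The cascade exploits the classical fact that triangular matrices with moderate entries can have exponentially large inverses (Kahan, 1966). The work here lies in making min-cuts realize such a system, with $\Omega(kn)$ steps, inside a well-conditioned Gaussian.

That near-cancellations hinder constraint-based learning of DAGs is well known (Robins et al., 2003; Uhler et al., 2013). In those works, the difficulty comes from proximity to distributions on which exact tests mislead. With ranked separators, Proposition 1 shows that no non-degenerate Gaussian misleads the exact stopping rule. The ratio studied here is therefore a Gaussian analogue of the factor by which a valid CI implication degrades when its premises hold approximately (Kenig and Suciu, 2022). We know of no earlier bound on it.

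Our results concern Gaussians and exact minimum separators, and their constants are very large. They do not cover discrete data, or the junction tree separators that Gonzales and Jouve use in practice. We also leave open the ratio achieved by the best tie-breaking rule. For 2-bounded $K$ and unrestricted $k$, Propositions 1 and 3 place it between $2^{\Omega(n)}$ and $2^{O(n^2)}$.

## References

W.P. Bergsma and T. Rudas. 2002. Marginal models for categorical data. *Annals of Statistics*, 30(1):140–159.

T. Boege, T. Kahle, A. Kretschmer, and F. Röttger. 2023. The geometry of Gaussian double Markovian distributions. *Scandinavian Journal of Statistics*, 50. Numbering as in arXiv:2107.00134.

R. Castelo and A. Roverato. 2006. A robust procedure for Gaussian graphical model search from microarray data with $p$ larger than $n$. *Journal of Machine Learning Research*, 7:2621–2650.

R. Diestel. 2017. *Graph Theory*, 5th edition. Springer.

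C. Gonzales and N. Jouve. 2006. Learning Bayesian networks structure using Markov networks. In *Proceedings of PGM*.

W. Kahan. 1966. Numerical linear algebra. *Canadian Mathematical Bulletin*, 9:757–801.

B. Kenig and D. Suciu. 2022. Integrity constraints revisited: From exact to approximate implication. *Logical Methods in Computer Science*, 18(1).

T. Korhonen, F.V. Fomin, and P. Parviainen. 2024. Structural perspective on constraint-based learning of Markov networks. In *Proceedings of AISTATS*.

D. Malouche. 2009. Determining full conditional independence by low-order conditioning. *Bernoulli*, 15(4):1179–1189.

J.M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. 2003. Uniform consistency in causal inference. *Biometrika*, 90(3):491–515.

D.W. Soh and S. Tatikonda. 2019. Learning unfaithful $K$-separable Gaussian graphical models. *Journal of Machine Learning Research*, 20(109):1–30.

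C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. 2013. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463.
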